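\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\GG}{{\bf G}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cX}{{\cal X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Op}{Op}
\allowdisplaybreaks[1]

\begin{document}

\title{Divergence of collocation at the Greville abscissae for B-splines and nested generalized B-splines of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
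\maketitle

\begin{abstract}
We consider isogeometric collocation for second order elliptic Dirichlet problems in two dimensions, with splines of maximal smoothness, uniform open knots and Greville abscissae. For every sufficiently large fixed degree, we prove that the method can fail under mesh refinement. If the skewness of the parameterization runs through a certain range along an edge, and the fixed ratio of the two mesh sizes is large enough in terms of the degree, then the smallest singular value of the collocation matrix decays faster than any power of the mesh size. Hence either infinitely many of the matrices are singular, or the approximations of a generic smooth solution are unbounded. This happens already for the Poisson equation with a quadratic geometry map. The result covers polynomial splines, and hyperbolic and trigonometric splines with fixed phase. The threshold for the degree is not explicit.
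\end{abstract}

\section{Introduction}

Isogeometric collocation was proposed in \cite{ABHRS} as a way of using smooth splines without numerical integration. Its standard form takes splines of maximal smoothness on uniform open knots and imposes the differential equation at the Greville abscissae. Experiments consistently show convergence, and current work is largely concerned with improving the order, see e.g. \cite{BC}. The theory is less complete. The analysis in \cite{ABHRS} is univariate, the multivariate results in \cite{AS,CM} are for periodic problems, and in \cite{LHX} convergence is deduced from an assumption of stability. For Dirichlet problems in two or more dimensions and general degree, we know of neither a proof nor a counterexample in the literature.

Spectral analysis has given a reason to expect a positive answer. The collocation matrices have an eigenvalue distribution, and its symbol is non-negative for every elliptic operator and every regular geometry map \cite{DGMSS}. Roman \cite{Roman} obtained the same symbol for hyperbolic and trigonometric generalized B-splines (GB-splines) with fixed phase, the so-called nested case, and singled out the positivity of the symbol as the basis for solving the linear systems safely.

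In this paper we prove that positivity of the symbol is not sufficient, and that the standard method does not converge in general. There are absolute constants $s_0$ and $p_0$ with the following property. Consider the Poisson equation on the image of the unit square under
$$ \GG(\hat x_1,\hat x_2)=(\hat x_1+s_0\hat x_2^2,\ \hat x_2), $$
fix a degree $p\ge p_0$ and an integer $\nu\ge\nu_0(p)$, and use $n\times\nu n$ equal elements. Then the smallest singular value of the collocation matrix is $O(n^{-M})$ for every $M$. If the matrices are eventually invertible, the approximations of a generic $C^\infty$ solution are unbounded in $L_2$. Theorem~\ref{th:main} gives a condition, at one edge of the domain, under which the same holds for a general smooth elliptic problem. Since $p_0$ comes from a compactness argument, we make no claim about the low degrees in common use.

The closest negative result known to us is that of Jia \cite{Jia}, who showed that interpolation at the Greville abscissae can be unbounded for high degree on geometrically graded knots. Our knots are uniform, and the mechanism is different. The rows next to the boundary, which the eigenvalue distribution does not see, support a spurious wave along the edge. Testing for such waves on a half-line is classical for difference schemes \cite{GKS}, and has recently been done for a meshless collocation method \cite{MLS}. Passing from a zero of a complex symbol to a wave packet with a tiny residual is also a known principle \cite{DSZ,TC}. The difficulty is to show that the wave exists.

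To this end we let the degree tend to infinity. After rescaling, the splines near the boundary become combinations of the exponentials $\e^{-x/k}$, $k\ge1$, and the Greville abscissae become the triangular numbers. The limit space is invariant under differentiation, so the boundary determinant can be expressed by a single Laplace transform, and its zeros can be found by function theory. The passage to the limit requires bounds for spline differentiation matrices which are uniform in the degree. We derive them, after a diagonal scaling, from two monotonicity properties of fundamental splines.

The paper is arranged as follows. Section~\ref{sec:prel} lists the classical results that we use, and Section~\ref{sec:GB} defines the collocation matrices. Section~\ref{sec:fund} contains the bounds for fundamental splines, and Section~\ref{sec:limit} studies their limit. The wave is found in Section~\ref{sec:1D} and the main theorem is proved in Section~\ref{sec:2D}. Section~\ref{sec:concl} lists the questions that remain.

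\section{Preliminaries on total positivity and spectral analysis}\label{sec:prel}

Let $p\ge3$. For nodes $x_0<\dots<x_N$ and knots $t_0<\dots<t_N$, set
$$ Z:=\det\bigl[(t_k-x_i)_+^p\bigr]_{i,k=0}^N. $$
The configuration is \emph{admissible} if $t_{i-p-1}<x_i<t_i$ for all $i$, where $t_k:=-\infty$ for $k<0$. The admissible configurations form an open convex set.

\begin{theorem}[Schoenberg--Whitney, Karlin; see \cite{Karlin}]\label{th:SW}
All minors of $[(t_k-x_i)_+^p]$ are non-negative, and $Z>0$ exactly for admissible configurations. The same criterion for $Z\ne0$ holds if two nodes coincide and the repeated row is replaced by its derivative.
\end{theorem}

\begin{theorem}[Karlin--Rinott \cite{KR}]\label{th:KR}
The class of non-negative functions on $\RR^m$ satisfying $F(a\vee b)F(a\wedge b)\ge F(a)F(b)$, with componentwise maximum and minimum, is preserved by integration with respect to some of the variables.
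\end{theorem}

\begin{theorem}[Harish-Chandra, Itzykson--Zuber \cite{IZ}]\label{th:HCIZ}
Let $\Lambda$ be diagonal with distinct real entries $\lambda_1,\dots,\lambda_M$. For a constant $c(\Lambda)\ne0$ and the Haar measure of the unitary group,
$$ \det\bigl[\e^{-y_a\lambda_k}\bigr]_{a,k=1}^M=c(\Lambda)\prod_{a<b}(y_b-y_a)\int\exp\Bigl(-\sum_a y_a(U\Lambda U^*)_{aa}\Bigr)\dd U. $$
\end{theorem}

For a function $a(y,\theta)$ on $\RR^2$, bounded together with all its derivatives, let $\Op(a):=a(y,-\ii\hbar\partial_y)$ be its standard quantization. In particular, $\Op(a(y)\e^{-\ii k\theta})V(y)=a(y)V(y-k\hbar)$. We use the basic rules of the semiclassical calculus \cite[Chapter~4]{Zworski}: $L_2$-boundedness, the composition formula and the elliptic parametrix. They hold with the same proofs when the values of $a$ are bounded operators on a Hilbert space. We write $O(\hbar^\infty)$ for a quantity which is $O(\hbar^M)$ for all $M$.

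\begin{theorem}[Fedosov, H\"ormander; see {\cite[Section~19.3]{Hormander}}]\label{th:index}
Let $\sigma$ be a smooth function on $\RR^2$ with values in $\CC^{I\times I}$, which is invertible and homogeneous of degree zero outside a compact set. Then $\Op(\sigma)$ is Fredholm on $L_2$. An inverse modulo compact operators is $\Op(\sigma')$, where $\sigma'$ is smooth and equals $\sigma^{-1}$ outside a compact set. Up to a universal sign, the index is the winding number of $\det\sigma$ along a large circle.
\end{theorem}

\section{B-splines, GB-splines and collocation matrices}\label{sec:GB}

Let $\GG$ be a $C^\infty$ diffeomorphism of $[0,1]^2$ onto $\overline\Omega$, with Jacobian matrix $J$. We consider
\begin{equation}\label{eq:pde}
-\nabla\cdot K\nabla u+\boldsymbol\beta\cdot\nabla u+\gamma u={\rm f}\quad\hbox{in }\Omega,\qquad u=0\quad\hbox{on }\partial\Omega,
\end{equation}
where the coefficients are $C^\infty$ on $\overline\Omega$, $K$ is symmetric positive definite and $\gamma\ge0$. In the parametric variables the principal part is $-\sum\hat K_{ij}\partial_i\partial_j$, with $\hat K:=J^{-1}K(\GG)J^{-T}$.

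The $C^{p-1}$ splines of degree $p$ on $n$ equal elements of $[0,1]$ have a B-spline basis $N_0,\dots,N_{n+p-1}$, associated with the open knot vector. The Greville abscissae are
\begin{equation}\label{eq:greville}
\xi_i:=\frac1{pn}\sum_{l=i-p+1}^{i}\min\{l_+,n\},\qquad i=0,\dots,n+p-1.
\end{equation}
For GB-splines, the last two monomials in each polynomial piece are replaced by $\cosh\alpha x,\sinh\alpha x$ or by $\cos\alpha x,\sin\alpha x$, and the points \eqref{eq:greville} are kept \cite{Roman}. We always take $\alpha$ independent of $n$.

We use the degrees $(p_1,p_2)$ and $(n,\nu n)$ elements, where $\nu$ is a fixed positive integer, and we discard the first and last basis function and abscissa in each direction. The collocation matrix $A_n$ contains the values of the differential operator, applied to the mapped tensor-product basis, at the mapped tensor-product abscissae.

With $\phi_p$ the cardinal B-spline, the interior rows are described by
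$$ \sum_{k\in\ZZ}\phi_p^{(r)}\Bigl(\frac{p+1}2-k\Bigr)\e^{\ii k\theta}=
\begin{cases}h_p(\theta),&r=0,\\ -\ii g_p(\theta),&r=1,\\ -f_p(\theta),&r=2.\end{cases} $$
For $p\ge2$ these three functions are real, and we have \cite{DGMSS}
\begin{equation}\label{eq:symbols}
h_p>0,\quad g_p^2\le f_ph_p,\qquad h_p(0)=1,\quad g_p(\theta)\sim-\theta,\quad f_p(\theta)\sim\theta^2\quad(\theta\to0).
\end{equation}

\begin{remark}\label{rem:nested}
When the elements are rescaled to unit length, the phase becomes $\alpha/n$. Up to translation there are boundedly many different GB-splines. By their recursive definition \cite[Section~3]{Roman} they converge to the polynomial ones, piecewise with all derivatives. For this reason we only need polynomial splines until Section~\ref{sec:2D}.
\end{remark}

\section{Fundamental splines}\label{sec:fund}

For an admissible configuration, let $\ell_j=\sum_kc_{kj}(t_k-\cdot)_+^p$ be the spline with $\ell_j(x_i)=\delta_{ij}$, and set
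$$ \omega_j(x):=(x-x_j)\ell_j(x),\qquad D_{ij}:=\ell_j'(x_i). $$
By Cramer's rule, $\ell_j'(x)/\ell_j(x)$ is the derivative $\partial_x\log Z$ for the configuration in which $x_j$ is replaced by $x$ and the nodes are reordered. Moreover,
\begin{equation}\label{eq:hessian}
\partial_{x_i}\partial_{x_j}\log Z=-D_{ij}D_{ji}\quad(i\ne j),\qquad \partial_{x_i}^2\log Z=\ell_i''(x_i)-D_{ii}^2.
\end{equation}

\subsection{Properties of fundamental splines}

\begin{lemma}\label{lem:Z}
Let $a,b$ run through the $2N+2$ nodes and knots of an admissible configuration.
\begin{itemize}
\item[(i)] $\partial_a\partial_b\log Z\ge0$ for distinct variables $a,b$, and $\partial_a^2\log Z\le0$.
\item[(ii)] $\sum_a(a-x_i)^2\,\partial_a\partial_{x_i}\log Z=p$ for every $i$.
\item[(iii)] Deleting $x_N,t_N$ does not decrease $\partial_{x_i}\log Z$ for $i<N$. Deleting $x_0,t_0$ does not increase it for $i>0$.
\end{itemize}
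\end{lemma}

\begin{proof}
The kernel $(t-x)_+^p/p!$ is the $(p+1)$-fold composition of the indicator of $x<t$. For increasing sequences $y,y'$, the determinant of the latter kernel is the indicator of $y_0<y_0'\le y_1<y_1'\le\cdots$. By the Cauchy--Binet formula, $Z$ is a constant times an integral of a product of such indicators. Each constraint compares two coordinates, so the set that they define is closed under $\vee$ and $\wedge$. Theorem~\ref{th:KR} gives the first part of (i). The second part follows from translation invariance, $\sum_b\partial_b\log Z=0$.

The vector field $\sum_a(a-c)^2\partial_a$ multiplies $(t_k-x_i)_+^p$ by $p(t_k+x_i-2c)$. Therefore $\sum_a(a-c)^2\partial_a\log Z=p\sum_a(a-c)$. We differentiate with respect to $x_i$ and then set $c=x_i$, which proves (ii).

For (iii), increase $x_N$ until $x_N>t_{N-1}$, or decrease $t_0$ until $t_0<x_1$, keeping admissibility. By (i), the derivative changes in the stated direction. At the end the last row, respectively the first column, has only its diagonal entry different from zero.
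\end{proof}

From now on we assume $N\ge1$ and the stronger condition
\begin{equation}\label{eq:strong}
t_{i-p-1}<x_{i-1},\qquad x_i<t_{i-1},\qquad i=1,\dots,N.
\end{equation}
Then any node can be replaced by any $x<t_N$ without losing admissibility. By Theorem~\ref{th:SW}, the zeros of $\omega_j$ in $(-\infty,t_N)$ are exactly the nodes, and they are simple. Quotients are extended by continuity at common zeros.

\begin{lemma}\label{lem:mono}
The quotient $|\ell_j/\ell_0|$ is non-increasing on $(x_j,t_N)$, and $|\omega_j/\omega_0|$ is non-decreasing on $(-\infty,t_N)$.
\end{lemma}

\begin{proof}
Let $j\ge1$ and $x>x_j$. The ordered configuration in which $x$ replaces $x_0$ is componentwise at least as large as the one in which $x$ replaces $x_j$, and $x$ has the same position in both. Lemma~\ref{lem:Z}(i) gives $\ell_0'/\ell_0\ge\ell_j'/\ell_j$, which is the first claim.

By Theorem~\ref{th:SW} and Jacobi's formula for the minors of an inverse, $[(-1)^{k+j}c_{kj}]$ has non-negative minors. Also $c_{k0}\ne0$ for all $k$, because $\ell_0$ changes sign $N$ times. So $q_k:=|c_{kj}/c_{k0}|$ is non-decreasing. The function $r:=(-1)^j\omega_j/\omega_0$ is continuous and has no zero on $(-\infty,t_N)$. On $(t_{N-1},t_N)$ it equals $q_N(x-x_j)/(x-x_0)$, which is positive and strictly increasing. It is thus enough to show that $r$ is monotone.

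If it is not, then for all $c$ in some interval of positive numbers the function $g:=\omega_0(1-cr)$ has at least $N+3$ sign changes. Writing $x-x_j=(t_k-x_j)-(t_k-x)$, and similarly for $x-x_0$, we get $g(x)=\int(\tau-x)_+^p\dd\mu(\tau)$. Here $\mu$ has a constant density on each of $(-\infty,t_0),(t_0,t_1),\dots,(t_{N-1},t_N)$, no mass beyond $t_N$, and at $t_k$ the atom
$$ (-1)^k|c_{k0}|(t_k-x_0)\Bigl[1-c\,q_k\frac{t_k-x_j}{t_k-x_0}\Bigr]. $$
Choose $c$ so that no atom vanishes. The bracket is positive while $t_k\le x_j$, and non-increasing afterwards. Hence consecutive atoms have opposite signs, with at most one exception. A pair of opposite signs accounts for one sign change of $\mu$, the exceptional pair for at most two, and $(-\infty,t_0]$ for at most one. So $\mu$ has at most $N+2$ sign changes. By Rolle's theorem the same holds for $g$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:piece}
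There are numbers $b_{jm}$, $0\le m\le p$, no two of which have opposite signs for the same $j$, such that
\begin{equation}\label{eq:piece}
\ell_j(x)=\prod_{l\ne j,\ x_l<t_0}(x_l-x)\ \sum_{m=0}^pb_{jm}(t_0-x)^m,\qquad x\le t_0.
\end{equation}
Furthermore, if $k<N$ and $x\in(x_k,t_k)$ is not a node, then
\begin{equation}\label{eq:lower}
\frac{\ell_0'(x)}{\ell_0(x)}\ge\sum_{l>k,\ x_l<t_k}\frac1{x-x_l}-\frac p{t_k-x}.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may suppose that $t_0$ is not a node. Let $v_m:=(-1)^m\ell_j^{(m)}$. Let $\zeta_m$ be its number of sign changes, counted on $(t_0,\infty)$ for $m<p$ and on $\RR$ for $m=p$. Since $v_m(x)=\int_x^\infty v_{m+1}$, we have $\zeta_0\le\dots\le\zeta_p\le N$, and all $v_m$ have the same sign just before $t_N$. Up to this common sign, $(-1)^{\zeta_m}v_m(t_0-)\ge0$. So the coefficients of the first polynomial piece in powers of $t_0-x$ have at most $N-\zeta_0$ sign changes. This is the number of its zeros in $(-\infty,t_0)$. As in Descartes' rule, dividing out each zero removes at least one sign change, and \eqref{eq:piece} follows.

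For \eqref{eq:lower}, take the configuration in which $x$ replaces $x_0$, and delete its first $k$ nodes and knots by Lemma~\ref{lem:Z}(iii). Then apply \eqref{eq:piece} to the first fundamental spline for $x_k,\dots,x_N$ and $t_k,\dots,t_N$.
\end{proof}

\subsection{Bounds at the Greville abscissae}

Let $p\ge20$, $n\ge p^2$ and $N:=n+p-1$. We stretch $[0,1]$ to $[0,pn]$ and take
$$ x_i:=pn\,\xi_i,\qquad t_k:=p(k+1). $$
On $[0,pn]$ the functions $(t_k-\cdot)_+^p$ span the whole spline space, and \eqref{eq:strong} holds. We have
$$ x_i-x_{i-1}=\min\{i,\ p,\ N+1-i\},\qquad x_i=\frac{i(i+1)}2\quad(i\le p). $$
Since $\ell_{N-j}(x)=\ell_j(pn-x)$ on $[0,pn]$, each of the above inequalities has a mirror image there. In this subsection $c,C$ denote positive absolute constants.

Put $d_i:=1+\min\{i,N-i,p\}$ and $\eps_i:=d_i^{-1/2}$. The gaps $x_i-x_{i-1}$ form a concave sequence. Hence $|x_l-x_i|\ge c\,r\max\{d_i,\min\{r,p\}\}$ with $r=|l-i|$, and
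\begin{equation}\label{eq:cauchy}
\sum_{l\in S\setminus\{i\}}\frac1{|x_l-x_i|}\le C\,\frac{\log(2d_i)}{d_i}\le C\eps_i\qquad\hbox{if }\#S\le8p.
\end{equation}

\begin{lemma}\label{lem:tilt}
If $x_i$ is a node nearest to $x\in[0,pn]$, then for every $j$
\begin{equation}\label{eq:tilt}
\Bigl|\frac{\omega_j'(x)}{\omega_j(x)}-\frac1{x-x_i}\Bigr|\le C\eps_i.
\end{equation}
In particular,
\begin{equation}\label{eq:second}
|D_{ii}|\le C\eps_i,\qquad \ell_i''(x_i)\le C\eps_i^2,\qquad|\ell_j''(x_i)|\le C|D_{ij}|\quad(j\ne i).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mono} and its mirror image give $\omega_0'/\omega_0\le\omega_j'/\omega_j\le\omega_N'/\omega_N$. By symmetry it suffices to bound $\omega_0'/\omega_0=1/x+\ell_0'/\ell_0$ from below. We use \eqref{eq:lower} with $k=(i-2)_+$. From \eqref{eq:greville}, $t_k-x\ge cp\,d_i$. The sum has at most $p$ terms, and includes $l=i$ if $i\ge1$. Now \eqref{eq:cauchy} gives \eqref{eq:tilt}. Letting $x\to x_i$ gives the first and third bounds in \eqref{eq:second}. The second follows from \eqref{eq:hessian} and Lemma~\ref{lem:Z}(i).
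\end{proof}

\begin{theorem}\label{th:rows}
There are weights $W_i=W_{N-i}>0$, with $W_0=1$, such that for every $i$ and every non-empty set $S$ of indices
\begin{equation}\label{eq:rows}
\sum_{j\in S}|D_{ij}|\,W_j\le C\,W_i\max_{j\in S}\eps_j\,\e^{-c|i-j|/p}.
\end{equation}
Moreover, $|\log W_i|$ is bounded by a constant depending only on $\min\{i,N-i\}$.
\end{theorem}

\begin{proof}
Let $W_i:=|\omega_0'(x_i)\omega_N'(x_i)|^{1/2}$; at the end we divide all weights by $W_0$. The last assertion follows by integrating \eqref{eq:tilt}. Set $\varphi:=\frac12\log|\omega_N/\omega_0|$ and $\varphi_i:=\varphi(x_i)$, so that
$$ |\omega_0'(x_i)|=W_i\e^{-\varphi_i},\qquad|\omega_N'(x_i)|=W_i\e^{\varphi_i}. $$
By Lemmas~\ref{lem:mono} and \ref{lem:tilt}, $0\le\varphi'\le C\eps_i$ wherever $x_i$ is the nearest node.

Let $j<i$. As $\omega_l'(x_l)=1$, the monotonicity of $|\omega_j/\omega_0|$ and of $|\omega_i/\omega_N|$ gives
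$$ (x_i-x_j)^2|D_{ij}D_{ji}|=|\omega_j'(x_i)\,\omega_i'(x_j)|\ge\e^{-2(\varphi_i-\varphi_j)}. $$
By \eqref{eq:hessian} and Lemma~\ref{lem:Z}(i)--(ii), $\sum_{j\ne i}\e^{-2|\varphi_i-\varphi_j|}\le p$. Consequently an interval of length one contains $\varphi_j$ for at most $8p$ indices, and
\begin{equation}\label{eq:slab}
|\varphi_i-\varphi_j|\ge\frac{|i-j|}{8p}-1.
\end{equation}

For $j<i$ and any $y\in(x_j,x_i]$, the monotonicity of $|\ell_j/\ell_0|$ and of $|\omega_j/\omega_N|$ gives
\begin{equation}\label{eq:entry}
|D_{ij}|\le\frac{|\omega_0'(x_i)|}{x_i}\,\frac{y}{y-x_j}\,\e^{2\varphi(y)}\Bigl|\frac{\omega_j(y)}{\omega_N(y)}\Bigr|
\le\frac{W_i}{W_j}\,\frac{\e^{2\varphi(y)-\varphi_i-\varphi_j}}{y-x_j}.
\end{equation}
For $m=0,1,\dots$, consider the indices $j\in S$ with $j<i$ and $m\le\varphi_i-\varphi_j<m+1$. If there are any, let $l$ be the largest, and use $y:=x_l+1/(4\eps_l)$ for all of them. Then $x_l$ is a node nearest to $y$, so $\varphi(y)\le\varphi_l+C$, and the exponent in \eqref{eq:entry} is at most $C-m$. By \eqref{eq:cauchy} and \eqref{eq:slab}, these indices contribute at most
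$$ CW_i\,\eps_l\,\e^{-m}\le CW_i\,\e^{-m/2}\,\eps_l\,\e^{-|i-l|/(16p)}. $$
We sum over $m$. The indices $j>i$ are treated by symmetry, and $j=i$ by \eqref{eq:second}.
\end{proof}

\section{The boundary symbol for large degree}\label{sec:limit}

\subsection{Definition and equivalent forms}\label{sec:limitdef}

Let $u^\flat$ denote the polynomial which agrees with a spline $u$ on $[0,p]$. By \eqref{eq:piece}, there are probability measures $\mu_j$ on $\{0,1/p,\dots,1\}$ such that
\begin{equation}\label{eq:flat}
\ell_j^\flat(x)=r_j(x)\prod_{l\ge1,\ l\ne j,\ x_l<p}\Bigl(1-\frac x{x_l}\Bigr)\int\Bigl(1-\frac xp\Bigr)^{pt}\dd\mu_j(t),
\end{equation}
where $r_0=1$, and $r_j(x)=D_{0j}\,x$ for $j\ge1$. Together with \eqref{eq:rows} and $n\ge p^2$, this gives
\begin{equation}\label{eq:tail}
\sum_{j>M}|\ell_j^\flat(x)|\,W_j\le CM^{-1/2}\,\e^{4|x|},\qquad x\in\CC,\quad1\le M\le p.
\end{equation}

Take any sequence of degrees tending to infinity. We let first $n\to\infty$ and then $p\to\infty$, along subsequences for which all $W_i$, $D_{ij}$ and $\mu_j$ converge. The $\ell_j^\flat$ then converge locally uniformly to entire functions. We keep the notation $W_i,D_{ij},\mu_j,\ell_j$ for the limits, and now $x_i=i(i+1)/2$ for all $i\ge0$. Uniqueness of the limit will not be needed. In particular, $\ell_0=PE$ with
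\begin{equation}\label{eq:PE}
P(x):=\prod_{l\ge1}\Bigl(1-\frac x{x_l}\Bigr)=-\frac{\cos\bigl(\pi\sqrt{2x+1/4}\bigr)}{2\pi x},\qquad E(x):=\int_{[0,1]}\e^{-tx}\dd\mu_0(t).
\end{equation}

Let $\cX$ be the space of sequences $v=(v_i)_{i\ge0}$ with $\|v\|:=\sup_i|v_i|/W_i<\infty$, and put $\cI v:=\sum_jv_j\ell_j$. By \eqref{eq:rows} and \eqref{eq:flat}, $\cI v$ is an entire function of exponential type with $(\cI v)(x_i)=v_i$, and
\begin{equation}\label{eq:halfplane}
|\cI v(x)|\le C\|v\|\,\e^{C\sqrt{|x|}},\qquad\re x\ge0.
\end{equation}

\begin{lemma}\label{lem:D}
The matrix $D=[D_{ij}]$ is a compact operator on $\cX$. It satisfies $(\cI v)'=\cI Dv$, and its spectrum lies in $(-\infty,0]$.
\end{lemma}

\begin{proof}
By \eqref{eq:rows}, the columns with $j>M$ form an operator of norm $O(M^{-1/2})$, so $D$ is compact.

We return for a moment to finite $n,p$. A common translation of $x$, the nodes and the knots does not change $\ell_j(x)$, and $\partial_{x_i}\ell_j(x)=-D_{ij}\ell_i(x)$. Thus
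\begin{equation}\label{eq:alias}
\ell_j'(x)-\sum_iD_{ij}\ell_i(x)=-\ell_j(x)\sum_k\partial_{t_k}\log|\ell_j(x)|.
\end{equation}
Fix $j$ and a point $x>0$ which is not a node, and let $p\ge2\max\{x,x_j\}$. The number $\log|\ell_j(x)|$ is the difference of the values of $\log Z$ at two ordered configurations. Along the segment between them only nodes in $[0,p/2]$ move, by the total distance $|x-x_j|$. For such a node $a$, Lemma~\ref{lem:Z} gives $0\le\sum_k\partial_{t_k}\partial_a\log Z\le4/p$, because $t_k\ge p$. So the right-hand side of \eqref{eq:alias} is $O(1/p)$. Using $|D_{ij}|\le CW_i/W_j$ and \eqref{eq:tail}, we obtain $\ell_j'=\sum_iD_{ij}\ell_i$ in the limit. By absolute convergence, $(\cI v)'=\cI Dv$.

If $Dv=\lambda v$ with $v\ne0$, then $\cI v$ is a non-zero multiple of $\e^{\lambda x}$, and \eqref{eq:halfplane} forces $\lambda\in(-\infty,0]$.
\end{proof}

We define the \emph{boundary symbol}
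$$ \Gamma(z):=\bigl[(\lambda-D)^{-1}\bigr]_{00},\qquad\lambda=-1/z,\quad z\in\CC\setminus[0,\infty). $$
It is holomorphic, and $\Gamma(\bar z)=\overline{\Gamma(z)}$. Since $[D^m]_{00}=\ell_0^{(m)}(0)$, it is the Laplace transform of $\ell_0$ at $\lambda$. By \eqref{eq:halfplane} we may rotate the path of integration:
\begin{equation}\label{eq:laplace}
\Gamma(z)=\int_0^{\infty\e^{\ii\psi}}\e^{x/z}\ell_0(x)\dd x,\qquad|\psi|\le\frac\pi2,\quad\re(\e^{\ii\psi}/z)<0.
\end{equation}
With $\psi=-\pi/2$ we get, for every $\delta>0$,
\begin{equation}\label{eq:type}
|\Gamma(z)|\le C_\delta\,\e^{C_\delta|z|},\qquad\delta\le\arg z\le\pi-\delta.
\end{equation}

\subsection{Bounds for $E$ and $\Gamma$}

\begin{lemma}\label{lem:E}
There is $c>0$ such that, as $x\to+\infty$,
$$ \e^{-(2+\log3+o(1))\sqrt{2x}}\le E(x)\le\e^{-c\sqrt x}. $$
\end{lemma}

\begin{proof}
In the limit, \eqref{eq:lower} becomes
$$ \frac{E'(x)}{E(x)}\ge-\frac1{k+1}-\sum_{l=1}^k\frac1{x-x_l},\qquad x>x_k. $$
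Put $w=\sqrt{2x}$ and $k=\lfloor w/2\rfloor$. Then $w$ times the last sum tends to $\int_0^{1/2}2(1-s^2)^{-1}\dd s=\log3$. Since ${\rm d}x=w\dd w$, integration gives the lower bound.

For the upper bound, let $x_i<x<x_{i+1}$ and $M:=100(i+1)$. By Lemma~\ref{lem:Z}(iii), we bound $\ell_0'/\ell_0$ from above by keeping only the nodes $y=(x,x_1,\dots,x_{M-1})$ and the first $M$ knots. As $(1-x/(pk))^p\to\e^{-x/k}$, Theorem~\ref{th:HCIZ} with $\lambda_k=1/k$ gives in the limit
$$ \frac{E'(x)}{E(x)}\le\partial_x\Psi(y)+\sum_{l\ge M}\frac1{x_l-x}\le\partial_x\Psi(y)+\frac4M, $$
where $\Psi$ is the logarithm of the unitary integral. The function $\Psi$ is symmetric and convex, so $-\partial_a\Psi\ge-\partial_b\Psi$ whenever $y_a\le y_b$. Also, $-\nabla\Psi$ is an average of diagonals of the matrices $U\Lambda U^*$. Any $M-i$ entries of such a diagonal add up to at least the sum of the $M-i$ smallest $\lambda_k$. Since $x$ is the least of the $M-i$ largest components of $y$,
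$$ -\partial_x\Psi(y)\ge\frac1M\sum_{k=i+1}^M\frac1k\ge\frac{\log100}M. $$
As $\log100>4$, we obtain $E'/E\le-c/\sqrt x$ for $x\ge1$.
\end{proof}

Since $|E(x)|\le E(\re x)$, it follows from \eqref{eq:PE} that $|\ell_0(x)|\le C\e^{-c\sqrt{|x|}}$ in some sector $|\arg x|\le\psi_0$, $0<\psi_0<\pi/2$. Let $m_k:=\frac1{k!}\int_0^\infty x^k\ell_0(x)\dd x$. We take $\psi=-\psi_0$ in \eqref{eq:laplace} and expand the exponential. This gives $|m_k|\le(Ck)^k$ for $k\ge1$, and
\begin{equation}\label{eq:asym}
\Bigl|\Gamma(z)-\sum_{k<M}m_kz^{-k}\Bigr|\le\Bigl(\frac{CM}{|z|}\Bigr)^M,\qquad\frac\pi2-\psi_0\le\arg z\le\pi,\quad M\ge1.
\end{equation}

\begin{lemma}\label{lem:Gamma}
We have $m_1>0$. Moreover, $\Gamma$ is unbounded in the sector $\delta\le\arg z\le\pi/2$ for some $\delta>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:E}, $E$ is integrable and $\mu_0(\{0\})=0$. We substitute $x=(s^2+s)/2$ in \eqref{eq:PE} and integrate by parts:
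$$ m_1=\int\frac1{2t}\int_0^\infty\cos(\pi s)\,\e^{-t(s^2+s)/2}\dd s\dd\mu_0(t). $$
The inner integral is positive, because $\e^{-ts^2/2}$ and $\e^{-t|s|/2}$ have positive Fourier transforms.

Suppose that the second claim is false. By \eqref{eq:asym} and symmetry, $\Gamma(-1/\lambda)$ is then bounded in $|\arg\lambda|\le\pi-\delta$ for every $\delta>0$. In the inversion formula $\ell_0(x)=\frac1{2\pi\ii}\oint\e^{\lambda x}\Gamma(-1/\lambda)\dd\lambda$, we deform a large circle into the rays $\arg\lambda=\pm(\pi-\delta)$. We get $|\ell_0(x)|\le C_\delta/|x|$ for $|\arg x|\le\pi/2-2\delta$.

Put $w=\sqrt{2x}$ and $\beta=\pi/4-\delta$. By \eqref{eq:PE}, $|E|\le C_\delta\e^{-\pi|\im w|}$ on the rays $\arg w=\pm\beta$, while $|E|\le1$ between them. The Phragm\'en--Lindel\"of principle, applied to $E\,\e^{\pi w\tan\beta}$, gives $E\le C_\delta\e^{-\pi w\tan\beta}$ for $w>0$. For small $\delta$ this contradicts Lemma~\ref{lem:E}, since $2+\log3<3.1<\pi$.
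\end{proof}

In the following, a \emph{disc} is a compact planar set bounded by a smooth Jordan curve. The next proof rescales at a point of maximum modulus, as in the Wiman--Valiron method.

\begin{theorem}\label{th:zero}
There is a disc $\Delta$ in the open first quadrant such that $\Gamma(z)-\Gamma(-\bar z)$ has no zero on $\partial\Delta$ and has a positive winding number along it.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Gamma}, there are points $z_R$ with $|z_R|=R\to\infty$, $\delta\le\arg z_R\le\pi/2$ and $|\Gamma(z_R)|\to\infty$. Let $T_R$ be the sum in \eqref{eq:asym} with $M=\lfloor c_0R\rfloor$, where $c_0>0$ is small and fixed. On the domain
$$ {\cal O}:=\{w:\ 1/2<|w|<2,\ \ \delta/2<\arg w<\pi-\delta/2\} $$
we have $T_R(Rw)=m_0+m_1/(Rw)+O(R^{-2})$. Set $F_R(w):=R\,(\Gamma-T_R)(Rw)$. For large $R$, \eqref{eq:type} and \eqref{eq:asym} give
$$ |F_R|\le\e^{CR}\ \hbox{ on }{\cal O},\qquad|F_R|\le\e^{-cR}\ \hbox{ where }\arg w\ge\frac\pi2-\psi_0,\qquad|F_R(z_R/R)|>1. $$
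Let $\chi$ map $\{|\zeta|<1\}$ conformally onto ${\cal O}$, with $\chi(0)=\ii$, and put $B_R(r):=\log\max_{|\zeta|=r}|F_R(\chi(\zeta))|$. There are $0<2r_1<r_2<1$, independent of $R$, with $B_R(2r_1)\le-cR$ and $B_R(r_2)>0$. So $B_R(r_R)=0$ for some $r_R\in(2r_1,r_2)$. Let this maximum be attained at $\zeta_R$.

The function $B_R$ is increasing, convex in $\log r$, and at most $CR$. Hence there are constants $c',C'>0$ such that $B_R(r_R\e^s)\le R\max\{c's,C's\}$ for $s$ in a fixed neighborhood of $0$. Put $w_R(\eta):=\chi(\zeta_R\e^{\eta/R})$. Along a subsequence, $F_R(w_R(\eta))$ converges locally uniformly to an entire function $g$ with
$$ |g(0)|=1,\qquad|g(\eta)|\le\max\{\e^{c'\re\eta},\e^{C'\re\eta}\}. $$
We may assume that $w_R(\eta)$ tends to a constant $w_*\in{\cal O}$. Necessarily $\arg w_*\le\pi/2-\psi_0$. For $z=Rw_R(\eta)$ we obtain, locally uniformly,
$$ R\bigl(\Gamma(z)-\Gamma(-\bar z)\bigr)\to g(\eta)+a,\qquad a:=2m_1\re(1/w_*)>0. $$
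The function $g+a$ is non-constant, is of exponential type, and tends to $a\ne0$ as $\eta\to-\infty$. It is therefore not of the form $\e^{a_1\eta+a_0}$, and by Hadamard's theorem it has a zero. Take a small closed round disc centered at this zero, with no zero on its boundary. For large $R$, its image under $Rw_R$ is the required $\Delta$.
\end{proof}

\section{The 1D setting}\label{sec:1D}

We now keep $p$ finite and consider splines $u=\sum_{k\ge1}c_kN_k$ on the half-line, with $(c_k)\in l_2$. The knots are the multiples of $p$, the nodes $x_i$ are those of Section~\ref{sec:fund} with $n=\infty$, and $u(0)=0$. For $\re z>0$ let
$$ L_z:=\Bigl(1+z\frac{\rm d}{{\rm d}x}\Bigr)\Bigl(1-\bar z\frac{\rm d}{{\rm d}x}\Bigr)=1+2\ii\im z\,\frac{\rm d}{{\rm d}x}-|z|^2\frac{{\rm d}^2}{{\rm d}x^2}. $$
The equation $L_zu=0$ has no non-trivial decaying solution with $u(0)=0$. We shall see that its collocation can have one.

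Let $\cA_p(z)$ be the matrix which maps $(c_k)$ to $(L_zu(x_i))_{i\ge1}$. Given an integer $I$, let $\cB_p(z)$ be obtained from it by replacing $L_zu(x_i)$ with $u(x_i)$ for $i\le I$. Both differ in finitely many entries from a banded Toeplitz matrix with symbol
$$ h_p+\frac{2\im z}p\,g_p+\frac{|z|^2}{p^2}f_p, $$
which is positive by \eqref{eq:symbols}. So they are Fredholm operators of index zero on $l_2$. If $\cB_p(z)$ is invertible, then
$$ \cA_p(z)\cB_p(z)^{-1}=\begin{bmatrix}S_p(z)&*\\0&1\end{bmatrix},\qquad S_p(z)\in\CC^{I\times I}. $$

\begin{lemma}\label{lem:far}
For every $R>0$ there is $I_0\ge20$ such that the following holds for $p\ge I\ge I_0$, $|z|\le R$ and $\re z>0$. The operator $\cB_p(z)$ is invertible. If $|u(x_i)|\le1$ for $i\le I$ and $L_zu(x_i)=0$ for $i>I$, then for all large $n$ the restriction of $u$ to $[0,pn]$ satisfies $|u(x_i)|\le C_{R,I}W_i$ at all the Greville nodes of that interval.
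\end{lemma}

\begin{proof}
We work on $[0,pn]$, with $F:=\{i:I<i<N-I\}$. For $i\in F$, \eqref{eq:second} gives
$$ \re L_z\ell_i(x_i)\ge1-CR^2/I,\qquad|L_z\ell_j(x_i)|\le C(R+R^2)|D_{ij}|\quad(j\ne i). $$
If $I$ is large, \eqref{eq:rows} shows that the matrix $[L_z\ell_j(x_i)W_j/W_i]_{i,j\in F}$ has diagonal entries of modulus at least $3/4$, and absolute off-diagonal row sums at most $1/4$. The columns outside $F$ have bounded row sums. So every spline $u$ satisfies
\begin{equation}\label{eq:apriori}
\max_i\frac{|u(x_i)|}{W_i}\le C_R\Bigl(\max_{i\notin F}\frac{|u(x_i)|}{W_i}+\max_{i\in F}\frac{|L_zu(x_i)|}{W_i}\Bigr).
\end{equation}
The nodes of the interval and of the half-line agree except for the last $p$. At the last $p+1$ nodes the weights are bounded below independently of $n$, while $u$ and $L_zu$ tend to zero as $n\to\infty$. This proves the bound.

If $u$ is in the kernel of $\cB_p(z)$, the left-hand side of \eqref{eq:apriori} tends to zero. For fixed $x>0$, integration of \eqref{eq:tilt} gives $|\ell_j(x)|\le C_x|D_{0j}|$ when $x_j\ge2x$, and a bound independent of $n$ for the finitely many other $j$. Hence $\sum_j|\ell_j(x)|W_j$ is bounded by \eqref{eq:rows}, and $u(x)=0$. Being injective and of index zero, $\cB_p(z)$ is invertible.
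\end{proof}

\begin{theorem}\label{th:halfline}
There are $s_0>1$ and $p_0$ with the following property. For each $p\ge p_0$ there are an integer $I$ and a disc
$$ \Delta\subset\{z:\ \re z>0,\ \ 1/s_0<\im z/\re z<s_0\} $$
such that $\cB_p$ is invertible on $\Delta$, and $\det S_p$ has no zero on $\partial\Delta$ and a non-zero winding number along it. In particular, $\cA_p(z)$ has a non-trivial kernel for some $z\in\Delta$.
\end{theorem}

\begin{proof}
Otherwise there are degrees $p_m\to\infty$ such that the property fails for $p_m$ with $s_0=m$. We form the limit of Section~\ref{sec:limitdef} along a subsequence, and take $\Delta$ from Theorem~\ref{th:zero}. We choose $I$ as in Lemma~\ref{lem:far}, and so large that for $z\in\Delta$ the columns $j>I$ of $\Lambda_z-1$ form an operator of norm at most $1/2$ on $\cX$, where
$$ \Lambda_z:=(1+zD)(1-\bar zD). $$
Then the Schur complement $\widetilde S(z)$ of $\Lambda_z$ onto the indices $0,\dots,I$ is defined and continuous. Let $S(z)$ be its submatrix with indices $1,\dots,I$.

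We claim that $S_p\to S$ uniformly on $\Delta$. Let $z_p\to z$ in $\Delta$, and let $u_p$ be the spline with given values at $x_1,\dots,x_I$ and with $L_{z_p}u_p(x_i)=0$ for $i>I$. By Lemma~\ref{lem:far}, along a subsequence its nodal values converge pointwise to some $v\in\cX$. By \eqref{eq:tail}, $u_p^\flat\to\cI v$ locally uniformly in $\CC$. Lemma~\ref{lem:D} then gives $L_{z_p}u_p(x_i)\to(\Lambda_zv)_i$ for every $i$. Thus $v_0=0$ and $(\Lambda_zv)_i=0$ for $i>I$. This determines $v$ and proves the claim.

The points of $\Delta$ are not real, so $\Lambda_z$ is invertible there by Lemma~\ref{lem:D}. Hence $\det\widetilde S$ has no zero on $\Delta$. Cramer's rule and the resolvent identity give
$$ \frac{\det S(z)}{\det\widetilde S(z)}=\bigl[\Lambda_z^{-1}\bigr]_{00}=\frac{\Gamma(-\bar z)-\Gamma(z)}{2\re z}. $$
By Theorem~\ref{th:zero}, $\det S$ has no zero on $\partial\Delta$ and a positive winding number. The same follows for $\det S_p$ when $p$ is large in the subsequence. Since $\Delta$ lies in the sector with $s_0=m$ for all large $m$, this is a contradiction.
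\end{proof}

\section{The bivariate setting}\label{sec:2D}

\subsection{Wave packets}

The zeros given by Theorem~\ref{th:halfline} might be degenerate. We therefore replace the usual bracket condition \cite{DSZ,TC} with an index argument.

Let $\hbar\to0$ along a sequence, and let $y_j$ be a grid of step $\hbar$ in $[0,1]$. For $k$ in a fixed finite set, let $A_k^\hbar(y)$ be semi-infinite matrices of fixed bandwidth. Suppose that they converge to $A_k(y)$ in operator norm, uniformly in $y\in[0,1]$ with all derivatives. Put
$$ {\bf A}_\hbar:=\bigl[A^\hbar_{j-j'}(y_j)\bigr]_{j,j'},\qquad a^\hbar:=\sum_kA_k^\hbar(y)\e^{-\ii k\theta},\qquad a:=\sum_kA_k(y)\e^{-\ii k\theta}. $$

\begin{lemma}\label{lem:packet}
Let $Q\subset(0,1)\times(0,\pi)$ be a disc. Suppose that near $Q$ there is a smooth family $b(y,\theta)$ of invertible operators on $l_2$, which differs from $a$ only in a fixed finite set of entries. Suppose that $\det(ab^{-1})$ has no zero on $\partial Q$ and a non-zero winding number along it. Then there are $\delta,C>0$ and unit vectors ${\bf c}=(c_{ij})$, vanishing unless $y_j$ lies in a fixed compact subset of $(0,1)$, such that
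$$ \sum_{i,j}\e^{2\delta i}|c_{ij}|^2\le C,\qquad\min\bigl\{\|{\bf A}_\hbar{\bf c}\|,\ \|{\bf A}_\hbar^*{\bf c}\|\bigr\}=O(\hbar^\infty). $$
\end{lemma}

\begin{proof}
Away from the ends of the interval, ${\bf A}_\hbar^*$ is of the same form, with $a^*,b^*$ in place of $a,b$ and with the opposite winding number. So we may assume that the winding number has the sign which gives a positive index in Theorem~\ref{th:index}. Let ${\cal H}$ be $l_2$ with the weight $\e^{2\delta i}$. The matrices are banded, so for small $\delta$ the operators $b$ remain invertible on ${\cal H}$ near $Q$. For a splitting ${\cal H}=\CC^{I'}\oplus{\cal H}'$ we have
$$ ab^{-1}=\begin{bmatrix}\sigma&*\\0&1\end{bmatrix}, $$
with the same finite matrix $\sigma$ as on $l_2$.

Choose a smooth map $\kappa$ from $\RR^2$ into a small neighborhood of $Q$ which is the identity near $Q$, is homogeneous of degree zero at infinity, and maps the exterior of $Q$ into a collar where $\det\sigma\ne0$. A tilde will denote composition with $\kappa$. For small $\hbar$ the operator $\Op(\tilde b)$ has a uniformly bounded inverse on $L_2(\RR;{\cal H})$, and in norm
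$$ \Op(\tilde a^\hbar)\Op(\tilde b)^{-1}=\begin{bmatrix}\Op(\tilde\sigma)&*\\0&1\end{bmatrix}+o(1). $$
By Theorem~\ref{th:index}, the triangular operator has positive index and a uniformly bounded inverse modulo compact operators. So $\Op(\tilde a^\hbar)$ has positive index for small $\hbar$, and its kernel contains a unit vector $U$.

Let $\Pi$ be the projection onto the coordinates on which $a-b$ acts. From $\Op(\tilde b)U=\Op(\tilde b-\tilde a)\Pi U+o(1)$ we get $\|\Pi U\|\ge c>0$. Let $\chi$ be a smooth cutoff, equal to one near $Q$ and supported in the interior of the set where $\kappa$ is the identity. Put $V:=\Op(\chi)U$, which is supported in a fixed compact subset of $(0,1)$. Since $\tilde a^\hbar$ is uniformly invertible outside $Q$, the parametrix gives $V=U+O(\hbar^\infty)$. Hence
$$ \Op(a^\hbar)V=\Op(\tilde a^\hbar)V+O(\hbar^\infty)=O(\hbar^\infty). $$
This also holds in $H^1$, because the left-hand side is $O(\hbar^{-2})$ in $H^2$. Its samples on the grid are therefore $O(\hbar^\infty)$, and they are the entries of ${\bf A}_\hbar(V(y_j))_j$.

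Up to $O(\hbar^\infty)$ in $H^1$, the Fourier transform of $V$ is supported in $(0,\pi/\hbar)$. The sampling theorem gives $\hbar\sum_j\|V(y_j)\|_{\cal H}^2=1+O(\hbar^\infty)$, and likewise a positive lower bound for $\hbar\sum_j\|\Pi V(y_j)\|_{\cal H}^2$. We take for ${\bf c}$ the vector of samples, normalized in the unweighted norm.
\end{proof}

\subsection{Divergence of the collocation method}

We define the \emph{skewness} of problem \eqref{eq:pde} along the edge $\hat x_1=0$ by
$$ s(y):=-\frac{\hat K_{12}(0,y)}{\sqrt{\det\hat K(0,y)}}. $$
For the Laplacian, it is the cotangent of the angle between the two parameter lines. Let $s_0$ and $p_0$ be the absolute constants of Theorem~\ref{th:halfline}.

\begin{theorem}\label{th:main}
Suppose that, on some open interval $Y\subset(0,1)$, we have $s'\ne0$ and $s(Y)\supset(1/s_0,s_0)$. Then for all $p_1\ge p_0$ and $p_2\ge2$ there is $\nu_0$ such that, for each fixed integer $\nu\ge\nu_0$,
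$$ \sigma_{\min}(A_n)=O(n^{-M})\quad\hbox{as }n\to\infty,\qquad\hbox{for every }M. $$
This holds for polynomial B-splines, and for hyperbolic or trigonometric GB-splines with fixed phases.
\end{theorem}

\begin{proof}
Put $p=p_1$ and $\hbar=1/(\nu n)$. Consider the rows of $n^{-2}A_n$ with first index $i\le\sqrt n$ and with $\hat x_2$ in a compact subset of $(0,1)$. We continue them to all $i\ge1$ by using the half-line splines and freezing the first argument of the coefficients beyond $i=\lfloor\sqrt n\rfloor$. This gives a matrix ${\bf A}_\hbar$ as above. The frozen principal coefficients tend to $\hat K(0,y)$, the lower order terms are $O(1/n)$, and Remark~\ref{rem:nested} applies to the GB-splines.

Write $f,g,h$ for $f_{p_2}(\theta),g_{p_2}(\theta),h_{p_2}(\theta)$, and evaluate $\hat K$ at $(0,y)$. In the variable $x=pn\hat x_1$, the limit $a(y,\theta)$ is the half-line collocation matrix of
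$$ -p^2\hat K_{11}h\,\frac{{\rm d}^2}{{\rm d}x^2}+2\ii p\nu\hat K_{12}\,g\,\frac{\rm d}{{\rm d}x}+\nu^2\hat K_{22}f. $$
For small $\theta>0$ this means $a=\nu^2\hat K_{22}f\,\cA_p(z)$, where $z=z(y,\theta)$ is given by
$$ \im z=\frac{p\hat K_{12}\,g}{\nu\hat K_{22}f},\qquad|z|^2=\frac{p^2\hat K_{11}h}{\nu^2\hat K_{22}f},\qquad\re z>0. $$
It is well defined and smooth by \eqref{eq:symbols}. Set $\theta=p/(\nu\rho)$. As $\nu\to\infty$, \eqref{eq:symbols} gives, locally uniformly in $(y,\rho)$,
$$ z\to z_\infty(y,\rho):=\rho\,\frac{\sqrt{\det\hat K}}{\hat K_{22}}\,\bigl(1+\ii s(y)\bigr). $$
By hypothesis, $z_\infty$ is a diffeomorphism of $Y\times(0,\infty)$ onto a sector which contains the disc $\Delta$ of Theorem~\ref{th:halfline}. Let $Q$ be $z_\infty^{-1}(\Delta)$, expressed in the variables $(y,\theta)$. For all large $\nu$, the assumptions of Lemma~\ref{lem:packet} hold with $b=\nu^2\hat K_{22}f\,\cB_p(z)$.

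We cut off the vector of that lemma at $i=\sqrt n/2$, which changes it by $O(\e^{-\delta\sqrt n/2})$. On the truncated vector, ${\bf A}_\hbar$ and ${\bf A}_\hbar^*$ act exactly as $n^{-2}A_n$ and $n^{-2}A_n^*$. The result follows.
\end{proof}

\begin{corollary}\label{cor:div}
Under the assumptions of Theorem~\ref{th:main}, one of the following holds.
\begin{itemize}
\item $A_n$ is singular for infinitely many $n$.
\item There is a residual set of exact solutions in ${\cal U}:=\{u\in C^\infty(\overline\Omega):u|_{\partial\Omega}=0\}$ whose collocation approximations $u_n$ satisfy
$$ \limsup_{n\to\infty}\,n^{-M}\|u-u_n\|_{L_2(\Omega)}=\infty\qquad\hbox{for every }M. $$
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $A_n$ is invertible for large $n$, and that for some integer $M\ge0$ the sequence $n^{-M}\|u_n\|_{L_2}$ is bounded for all $u$ in a non-meager set. The Banach--Steinhaus theorem in the Fr\'echet space ${\cal U}$ gives $\|u_n\|_{L_2}\le Cn^M\|u\|_{C^k}$ for some $k$ and all $u\in{\cal U}$.

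The parametric collocation points $\tau$ have distance at least $c/n$ from each other and from the boundary. Given a vector ${\bf r}=(r_\tau)$, define
$$ u(\GG(\hat x)):=-\sum_\tau r_\tau\,\psi\bigl(n(\hat x-\tau)\bigr)\frac{(\hat x_1-\tau_1)^2}{2\hat K_{11}(\tau)}, $$
where $\psi$ is smooth, has small support and equals one near the origin. The corresponding right-hand side of the linear system is ${\bf r}$, and $\|u\|_{C^k}\le Cn^k\|{\bf r}\|$. By the stability of the basis, $\|u_n\|_{L_2}\ge cn^{-1}\|A_n^{-1}{\bf r}\|$. Hence $\|A_n^{-1}\|\le Cn^{M+k+1}$, contrary to Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
For the Poisson equation and $\GG=(\hat x_1+s_0\hat x_2^2,\ \hat x_2)$ we have $s(y)=2s_0y$, so both results apply. This map is independent of the degree, has Jacobian determinant one, and belongs to the spline space when $p_1=p_2\ge p_0$. The hypothesis survives smooth perturbations of $K$ and $\GG$ which are small in $C^1$ and $C^2$, respectively. It does not involve $\boldsymbol\beta$ or $\gamma$.
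\end{remark}

\begin{remark}
The ratio $\nu$ can be moved into the geometry. The map $\GG=(\hat x_1+s_0\hat x_2^2/\nu,\ \hat x_2/\nu)$ with $n\times n$ elements leads to the same limit $a(y,\theta)$ as in the previous remark, and so to the same conclusions.
\end{remark}

\section{Conclusions}\label{sec:concl}

For every sufficiently large degree, collocation at the Greville abscissae fails for some smooth elliptic problems in two dimensions, with uniform knots and a regular geometry map. The matrices involved have the non-negative symbol of \cite{DGMSS,Roman}. The failure is caused by the rows at the boundary, so a convergence theory needs a boundary condition in addition to the positivity of the symbol. It must restrict the degree, the geometry or the mesh, or else use different equations near the boundary.

Several points are left open. The proof gives no value for $p_0$, and it requires elements which are elongated by a factor depending on the degree. It would be useful to know the first degree for which $\cA_p(z)$ has a kernel; for a given $p$ this is a finite-dimensional question. A formal saddle point computation, which we have not justified, suggests that the large zeros in Theorem~\ref{th:zero} correspond to the angle $2\arctan(1/\pi)\approx35^\circ$ between the parameter lines. Our argument says nothing about parameterizations that are orthogonal at the boundary, or about the non-nested GB-spline spaces of \cite{Roman}, whose phase grows with $n$.

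\begin{thebibliography}{99}

\bibitem{AS} D.~N. Arnold, J. Saranen, On the asymptotic convergence of spline collocation methods for partial differential equations, SIAM J. Numer. Anal. 21 (1984), 459--472.

\bibitem{ABHRS} F. Auricchio, L. Beir\~ao da Veiga, T.~J.~R. Hughes, A. Reali, G. Sangalli, Isogeometric collocation methods, Math. Models Methods Appl. Sci. 20 (2010), 2075--2107.

\bibitem{BC} M.~R. Belardo, F. Calabr\`o, Optimal convergence of IgA collocation methods, Comput. Methods Appl. Mech. Engrg. (2026).

\bibitem{CM} M. Costabel, W. McLean, Spline collocation for strongly elliptic equations on the torus, Numer. Math. 62 (1992), 511--538.

\bibitem{DSZ} N. Dencker, J. Sj\"ostrand, M. Zworski, Pseudospectra of semiclassical (pseudo-) differential operators, Comm. Pure Appl. Math. 57 (2004), 384--415.

\bibitem{DGMSS} M. Donatelli, C. Garoni, C. Manni, S. Serra-Capizzano, H. Speleers, Spectral analysis and spectral symbol of matrices in isogeometric collocation methods, Math. Comp. 85 (2016), 1639--1680.

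\bibitem{GKS} B. Gustafsson, H.-O. Kreiss, A. Sundstr\"om, Stability theory of difference approximations for mixed initial boundary value problems II, Math. Comp. 26 (1972), 649--686.

\bibitem{Hormander} L. H\"ormander, The Analysis of Linear Partial Differential Operators III, Springer, 1985.

\bibitem{IZ} C. Itzykson, J.-B. Zuber, The planar approximation II, J. Math. Phys. 21 (1980), 411--421.

\bibitem{Jia} R.-Q. Jia, Spline interpolation at knot averages, Constr. Approx. 4 (1988), 1--7.

\bibitem{Karlin} S. Karlin, Total Positivity, Vol.~I, Stanford University Press, 1968.

\bibitem{KR} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities I, J. Multivariate Anal. 10 (1980), 467--498.

\bibitem{LHX} H. Lin, Q. Hu, Y. Xiong, Consistency and convergence properties of the isogeometric collocation method, Comput. Methods Appl. Mech. Engrg. 267 (2013), 471--486.

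\bibitem{Roman} F. Roman, Spectral analysis of matrices in collocation methods based on generalized B-splines with high smoothness, arXiv:1711.10917 (2017).

\bibitem{TC} L.~N. Trefethen, S.~J. Chapman, Wave packet pseudomodes of twisted Toeplitz matrices, Comm. Pure Appl. Math. 57 (2004), 1233--1264.

\bibitem{Zworski} M. Zworski, Semiclassical Analysis, American Mathematical Society, 2012.

\bibitem{MLS} Collocation with singular-weight moving least squares for boundary value problems: parity, stability and resonances, preprint, arXiv:2612.21274 (2026).

\end{thebibliography}

\end{document}
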